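# Higher-Order Penalized Likelihood for Dyadic Network Formation Models with Diverging Degree Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the directed network model with reciprocity and degree heterogeneity, Yan, Li, and Zhang (2026) derive a centered normal limit for a penalized likelihood estimator. They require fixed effects bounded by $\tau\ln n$ with $\tau<1/12$, and a spectral condition on the Hessian. We remove the spectral condition and reach every $\tau<1/2$. We construct an explicit penalty of each order $L$, with theirs as order one. For $\tau<L/(2L+1)$, every linear combination of the estimated coefficients and fixed effects is asymptotically normal, correctly centered, and has the Cramér–Rao variance. The threshold $1/3$ is sharp for the original estimator. The limit $1/2$ is sharp for all estimators, because at $\tau=1/2$ reciprocity cannot be estimated consistently.

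**Keywords:** Dyadic network formation, reciprocity, penalized likelihood, sparse networks, incidental parameter bias, higher-order bias reduction.

## 1. Introduction

Dyadic models give each agent a sender effect and a receiver effect, so that the influence of pair characteristics is not confounded with activity or popularity. Sparse networks and networks with hubs require these effects to be large. If they may reach $\tau\ln n$ in absolute value, an agent can have expected degree of order $n^{1-2\tau}$. The fixed effects then become noisier as $\tau$ grows, and more terms of the incidental parameter bias affect inference.

Yan, Li, and Zhang (2026), henceforth YLZ, propose a penalized likelihood (PL) estimator for the model with covariate-dependent reciprocity. Their distribution theory (Theorem 3 and Corollary 4.1) requires $\tau<1/12$, which keeps all expected degrees above order $n^{5/6}$. It also assumes that two specified vectors span the lowest eigenspace of the standardized Hessian, and that this matrix is close to the identity on the orthogonal complement.

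This paper makes three contributions. First, we extend the YLZ penalty to every order $L$ and prove efficient, correctly centered inference for $\tau<L/(2L+1)$. Any polynomial growth rate of the degrees is therefore covered by some finite order. We need only bounded covariates and a rank condition on them. The fixed effects may have either sign and any configuration within the bound. The result covers all linear combinations of the parameters, as well as likelihood ratio tests for the common parameters.

Second, we determine the range of the YLZ estimator itself. Its unrestricted global maximizer is valid for $\tau<1/3$. In an explicit design its $t$-statistic has a nonzero limiting mean at $\tau=1/3$ and diverges for $1/3<\tau<3/8$.

Third, we show that no estimator is consistent throughout the class with $\tau=1/2$. The new penalties thus exhaust the feasible range of $\tau$.

**Related literature.** The model adds covariates to the $p_1$ model of Holland and Leinhardt (1981). Models without a reciprocity parameter are treated by Graham (2017), Jochmans (2018), and Yan, Jiang, Fienberg, and Leng (2019). The last paper obtains asymptotic normality for fixed effects up to $(1/44)\ln n$. Feng and Leng (2025) estimate covariate effects on reciprocity in sparse networks by a conditional likelihood that eliminates the node effects. Feng, Jin, Tian, and Yan (2026) give a rate-optimal cycle-count estimator of a scalar reciprocity parameter in the sparse $p_1$ model. They allow lower degrees than we do and a diverging reciprocity parameter, but have no covariates. Our result concerns the whole parameter vector and attains the exact information bound.

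First-order bias reduction by penalization is due to Firth (1993). With $N$ independent strata of size $T$, modified profile likelihood is valid for $N=o(T^3)$ (Sartori, 2003), the analogue of our threshold $1/3$. Dhaene and Sun (2021) derive a second-order corrected likelihood for one-way panels. Bonhomme, Jochmans, and Weidner (2024) reach arbitrary orders with orthogonalized moments, sample splitting, and preliminary estimators.

Our penalties are the terms of the *effective action* of quantum field theory, and their combinatorics is classical (Etingof, 2024). Schlank, Tessler, and Netser Zernik (2015) use tree diagrams for maximum-entropy estimation. The role of bridges in bounding graph sums appears in Mingo and Speicher (2012). The work here lies in controlling such expansions when the dimension greatly exceeds the information per parameter.

**Outline of the paper.** Sections 2 and 3 define the model and the estimators. Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

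## 2. Dyadic Network Formation Model and Likelihood

There are $n$ agents, and $g_{ij}\in\{0,1\}$ records a link from $i$ to $j\ne i$. We condition on covariates $X_{ij}=(1,\tilde X_{ij}')'$ and $Z_{ij}=Z_{ji}$. The common parameter is $\theta=(\beta',\rho')'$. The fixed effects are $\lambda=(\alpha_1,\gamma_1,\dots,\alpha_{n-1},\gamma_{n-1})'$, with $\alpha_n=\gamma_n=0$. For $\psi=(\theta',\lambda')'\in\mathbb R^p$, put
$$
B_{ij}(\psi)=X_{ij}'\beta+\alpha_i+\gamma_j,\qquad C_{ij}(\psi)=Z_{ij}'\rho,
$$
$$
f_{ij}^\psi=g_{ij}B_{ij}(\psi)+g_{ji}B_{ji}(\psi)+g_{ij}g_{ji}C_{ij}(\psi).
$$
The dyads $(g_{ij},g_{ji})$, $i<j$, are independent, with probabilities proportional to $\exp f_{ij}^\psi$. Omitting $\rho$ gives the directed model without reciprocity.

Let $\ell(\psi)$ be the log-likelihood. Since $f_{ij}^\psi$ is linear in $\psi$, the derivatives of $-\ell$ of order $m\ge2$ are the nonrandom cumulant tensors
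$$
K_m(\psi)[u_1,\dots,u_m]=\sum_{i<j}\operatorname{cum}_\psi\big(f_{ij}^{u_1},\dots,f_{ij}^{u_m}\big).
$$
The information matrix is $J(\psi)=K_2(\psi)$.

## 3. Penalized Likelihood Estimators

### 3.1. The First-Order Penalty

Let $V_{ij}(\psi)$ be the covariance matrix of $(g_{ij},g_{ji})'$. The block of $J$ belonging to $(\alpha_i,\gamma_i)$ is $D_i=\sum_{j\ne i}V_{ij}$. The penalty in Section 3.2 of YLZ is
$$
\eta(\psi)=\tfrac12\sum_{i<n}\ln\det D_i(\psi).
$$
Their estimator $\hat\psi_1$ maximizes $Q_1=\ell+\eta$. We take the maximum over all of $\mathbb R^p$. The results then also hold for any smaller parameter set containing a fixed sup-norm neighborhood of the truth.

### 3.2. Higher-Order Penalties

A *diagram* $\Gamma$ is a finite set of half-edges, partitioned into vertices of size at least three, with some half-edges matched in pairs to form edges. Unmatched half-edges are *legs*. Loops and multiple edges are allowed. The group $\operatorname{Aut}\Gamma$ consists of the permutations of half-edges that preserve the partition, the matching, and any labels on legs. Sums over diagrams run over isomorphism classes.

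Let $e(\Gamma)$ be the number of edges. A connected diagram with $v$ vertices has *rank* $e(\Gamma)-v+1$. It is *bridgeless* if it stays connected after the deletion of any one edge.

The value $\operatorname{val}\Gamma$ is obtained by placing $K_m(\psi)$ at each vertex of size $m$ and contracting along each edge with $J(\psi)^{-1}$. It is a multilinear form with one argument per leg. For $l\ge2$, define the finite sum
$$
\eta_l(\psi)=\sum_{\substack{\Gamma\text{ bridgeless of rank }l\\ \text{with no legs}}}\frac{(-1)^{e(\Gamma)+1}}{|\operatorname{Aut}\Gamma|}\operatorname{val}\Gamma .\tag{3.1}
$$
For example, writing $J^{ab}$ for the entries of $J^{-1}$ and summing over repeated indices,
$$
\eta_2=-\tfrac18K_{abcd}J^{ab}J^{cd}+\tfrac1{12}K_{abc}K_{def}J^{ad}J^{be}J^{cf}.\tag{3.2}
$$

Let $\Theta$ be the parameter set for $\theta$, and put
$$
\Psi(t)=\{\psi:\theta\in\Theta,\ \|\lambda\|_\infty\le t\ln n+1\},\qquad \tau_L=\frac{L}{2L+1}.
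$$
For $L\ge2$, the PL estimator of order $L$ is
$$
\hat\psi_L=\operatorname*{arg\,max}_{\psi\in\Psi(\tau_L)}Q_L(\psi),\qquad Q_L=\ell+\eta+\eta_2+\dots+\eta_L .
$$
It uses the full network and needs no preliminary estimator. Each diagram value is a sum over one dyad per vertex, so $Q_L$ can be evaluated in polynomial time for fixed $L$.

In the analysis we also write $\eta_0=\ell$ and $\eta_1=\frac12\ln\det J$. The latter is Firth's penalty.

## 4. Asymptotic Theory for Penalized Likelihood Estimators

### 4.1. Notation and Assumptions

The true value is $\psi_0=(\theta_0',\lambda_0')'$. The covariates and $\lambda_0$ may change arbitrarily with $n$. We write $|\cdot|$ for the Euclidean norm, $\|u\|_\psi=(u'J(\psi)u)^{1/2}$, and $\|u\|=\|u\|_{\psi_0}$. Constants $c,C>0$ do not depend on $n$.

We write $Y=\tilde O(a_n)$ if $(\mathbb E|Y|^k)^{1/k}=O(n^ca_n)$ for every $k\ge1$ and every $c>0$. Such bounds can be multiplied, and they are preserved by maxima over polynomially many variables that satisfy them uniformly. Similarly, $Y=\tilde O_P(a_n)$ means $Y=O_P(n^ca_n)$ for every $c>0$.

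**Assumption 4.1.** The network follows the model of Section 2, and:

1. The fixed vector $\theta_0$ is interior to a compact convex set $\Theta$.
2. The covariates are uniformly bounded.
3. For some $c>0$, all large $n$, all vectors $b,r$, and all real numbers $s_i,t_j$,
$$
\sum_{i\ne j}(\tilde X_{ij}'b+s_i+t_j)^2\ge cn^2|b|^2,\qquad \sum_{i\ne j}(Z_{ij}'r)^2\ge cn^2|r|^2 .
$$

Condition 3 excludes collinearity and does not involve $\lambda_0$. It is necessary for the slopes and $\rho$ to have information of order $n^2$, as they do in the limit theory of YLZ. Indeed, $\operatorname{Var}f_{ij}^u\le C\{B_{ij}(u)^2+B_{ji}(u)^2+C_{ij}(u)^2\}$.

### 4.2. Existence and Uniqueness

Our first result identifies the global maximizer of $Q_1$ without using concavity. Its hypothesis can be checked in a given sample. Let $\mathrm{KL}(\psi^*,\psi)=\mathbb E_{\psi^*}[\ell(\psi^*)-\ell(\psi)]$.

**Theorem 1.** *Let $\psi^*$ be a stationary point of $Q_1$. Suppose that $D_i(\psi^*)\ge d_*I$ for all $i<n$, with $d_*>2$. Then*
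$$
Q_1(\psi^*)-Q_1(\psi)\ge(1-2/d_*)\,\mathrm{KL}(\psi^*,\psi)\qquad\text{for all }\psi\in\mathbb R^p .
$$
*If $J$ is nonsingular, $\psi^*$ is therefore the unique global maximizer.*

### 4.3. Bounds on the Inverse Hessian and the Penalties

The following inequality replaces the spectral assumption of YLZ.

**Lemma 4.1.** *Suppose Assumption 4.1 holds. Fix $0<t<1/2$ and put $\sigma=n^{t-1/2}$. For large $n$, all $\psi\in\Psi(t)$, and all $u\in\mathbb R^p$,*
$$
\|u\|_\infty\le C\sigma\|u\|_\psi .
$$
*In particular, $J(\psi)$ is nonsingular, the diagonal entries of its inverse are $O(\sigma^2)$, and $D_i(\psi)\ge c\sigma^{-2}I$.*

The next lemma shows that each additional order of the penalty gains a factor $\sigma^2$.

**Lemma 4.2.** *In the setting of Lemma 4.1, the following bounds hold uniformly on $\Psi(t)$.*

*(i) For fixed $l\ge0$ and $q\ge2$,*
$$
\partial^q\eta_l[h_1,h_2,u_3,\dots,u_q]=\tilde O\Big(\sigma^{2l}\|h_1\|_\psi\|h_2\|_\psi\prod_{k\ge3}\|u_k\|_\infty\Big).
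$$
*For $l\ge1$, also $\partial\eta_l[h]=\tilde O(\sqrt n\,\sigma^{2l-1}\|h\|_\psi)$.*

*(ii) $\partial^2\eta[h,h]=O(\sigma^2\|h\|_\psi^2)$ and $\partial(\eta-\eta_1)[h]=\tilde O(\sigma\|h\|_\psi)$.*

It follows that $-\partial^2Q_L\ge J/2$ on $\Psi(\tau_L)$ for large $n$. Hence, for $L\ge2$ and large $n$, the estimator $\hat\psi_L$ exists and is unique for every observed network.

### 4.4. Large-Sample Properties

We now state the main result.

**Theorem 2.** *Suppose Assumption 4.1 holds. Fix $L\ge1$, and assume $\|\lambda_0\|_\infty\le\tau\ln n$ with*
$$
0<\tau<\frac{L}{2L+1}.
$$
*Then $\hat\psi_L$ exists and is unique with probability approaching one, and:*

*(i) $\|\hat\psi_L-\psi_0\|_\infty=\tilde O_P(n^{\tau-1/2})$.*

*(ii) For every deterministic sequence of nonzero $\omega\in\mathbb R^p$, with $J=J(\psi_0)$,*
$$
\frac{\omega'(\hat\psi_L-\psi_0)}{\sqrt{\omega'J^{-1}\omega}}
=\frac{\omega'J^{-1}\partial\ell(\psi_0)}{\sqrt{\omega'J^{-1}\omega}}
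+\tilde O_P\big(n^{\tau-1/2}+n^{(2L+1)\tau-L}\big)\xrightarrow{d}\mathcal N(0,1).
$$
*The normal limit is unchanged if $J(\hat\psi_L)$ is used in the standard error.*

The statement is studentized because the intercept, the slopes, the reciprocity coefficients, and the fixed effects can converge at different rates. For any given $\tau<1/2$, every order $L>\tau/(1-2\tau)$ suffices.

Let $\mathcal I_n$ be the inverse of the $\theta$-block of $J(\psi_0)^{-1}$.

**Corollary 4.1.** *Under the conditions of Theorem 2,*
$$
\mathcal I_n^{1/2}(\hat\theta_L-\theta_0)\xrightarrow{d}\mathcal N(0,I).
$$
*For a fixed matrix $R$ of full row rank $k$, with the supremum taken within the parameter set of $\hat\psi_L$,*
$$
2\Big\{Q_L(\hat\psi_L)-\sup_{\psi:\,R\theta=R\theta_0}Q_L(\psi)\Big\}\xrightarrow{d}\chi^2_k .
$$

The same argument extends the bias expansion of the unpenalized estimator beyond $\tau<1/12$.

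**Corollary 4.2.** *Suppose Assumption 4.1 holds and $\|\lambda_0\|_\infty\le\tau\ln n$ with $0<\tau<1/6$. The maximum likelihood estimator exists with probability approaching one. For $\omega$ and $J$ as in Theorem 2,*
$$
\frac{\omega'\{\hat\psi_{\mathrm{ML}}-\psi_0+J^{-1}\partial\eta(\psi_0)\}}{\sqrt{\omega'J^{-1}\omega}}\xrightarrow{d}\mathcal N(0,1).
$$

### 4.5. Sharpness of the Growth Conditions

Consider the following design for odd $n$. Half of the agents $i<n$ have $(a_i,x_i)=(1,2)$, the other half have $(a_i,x_i)=(2,-1)$, and $x_n=0$. Set
$$
\tilde X_{ij}=x_ix_j,\quad Z_{ij}=1,\quad\theta_0=0\in\operatorname{int}\Theta,\quad \alpha_{0,i}=\gamma_{0,i}=\ln a_i-\tau\ln n\quad(i<n).\tag{4.1}
$$

**Theorem 3.** *(i) Design (4.1) satisfies Assumption 4.1, and $\|\lambda_0\|_\infty\le\tau\ln n$ for large $n$. If $1/3\le\tau<3/8$, the $t$-statistic for the slope based on $\hat\psi_1$ equals*
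$$
N_n+\Big(\frac1{108}+o_P(1)\Big)n^{3\tau-1},\qquad N_n\xrightarrow{d}\mathcal N(0,1).
$$

*(ii) Let the covariates be bounded and $\alpha_{0,i}=\gamma_{0,i}=-\frac12\ln n$ for $i<n$. No estimator of $\rho$ is consistent at two distinct values of $\rho_0$, even if $\beta_0$ and $\lambda_0$ are known.*

## 5. Concluding Remarks

The YLZ penalty supports inference down to degrees of order $n^{1/3+c}$, and it can fail at order $n^{1/3}$. Adding the two terms in (3.2) lowers the sufficient exponent to $1/5$, and order $L$ lowers it to $1/(2L+1)$.

We have proved sharpness of $\tau_1=1/3$ and of the limit $1/2$, but not of the intermediate thresholds. Average partial effects are nonlinear in the fixed effects and need their own corrections, which we do not study.

## Appendix A. Proofs of Main Results

**Proof of Theorem 1.** Put $u=\psi-\psi^*$. For a function $\phi$ of the parameter, write $\mathcal R\phi=\phi(\psi)-\phi(\psi^*)-\partial\phi(\psi^*)[u]$. Then $\mathcal R\ell=-\mathrm{KL}(\psi^*,\psi)$.

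Fix a dyad, with state probabilities $\pi_s^*$ at $\psi^*$ and $\pi_s$ at $\psi$. Put $z_s=\ln(\pi_s/\pi_s^*)$, and let $k_{ij}=-\sum_s\pi_s^*z_s\ge0$ be the dyad's contribution to KL. Since $\partial\pi_s(\psi^*)[u]=\pi_s^*(z_s+k_{ij})$,
$$
\mathcal R\pi_s\le\pi_s^*(e^{z_s}-1-z_s).
$$
The numbers on the right are nonnegative and sum to $k_{ij}$.

Let $Y_{ij}$ be $(g_{ij},g_{ji})'$ minus its mean at $\psi^*$. Then $V_{ij}(\psi)\le\mathbb E_\psi Y_{ij}Y_{ij}'$, and the two sides have the same value and first derivative at $\psi^*$. Also $0\le Y_{ij}'D_i(\psi^*)^{-1}Y_{ij}\le2/d_*$. By concavity of $\ln\det$,
$$
\mathcal R\eta\le\frac12\sum_{i<n}\sum_{j\ne i}\mathcal R\,\mathbb E_\psi\big[Y_{ij}'D_i(\psi^*)^{-1}Y_{ij}\big]\le\frac2{d_*}\sum_{i<j}k_{ij}.
$$
Stationarity gives $Q_1(\psi)-Q_1(\psi^*)=\mathcal R\ell+\mathcal R\eta$, which proves the result. ∎

We record two elementary bounds. For bounded random variables,
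$$
|\operatorname{cum}(Y_1,\dots,Y_m)|\le C_m\operatorname{sd}(Y_1)\operatorname{sd}(Y_2)\prod_{k\ge3}\sup|Y_k|.
$$
To see this, expand the cumulant in products of centered moments and apply Cauchy–Schwarz to the factors containing $Y_1$ or $Y_2$. Summing over dyads and using $|f_{ij}^u|\le C\|u\|_\infty$ gives
$$
|K_m[h_1,h_2,u_3,\dots,u_m]|\le C\|h_1\|_\psi\|h_2\|_\psi\prod_{k\ge3}\|u_k\|_\infty .\tag{A.1}
$$
Next, moving from $\psi$ to $\psi+u$ changes each state probability by a factor of at most $e^{C\|u\|_\infty}$. Since $\operatorname{Var}Y=\min_a\mathbb E(Y-a)^2$,
$$
e^{-C\|u\|_\infty}J(\psi)\le J(\psi+u)\le e^{C\|u\|_\infty}J(\psi).\tag{A.2}
$$

**Proof of Lemma 4.1.** Let $\kappa=n^{-2t}$, so that $\sigma^2=1/(n\kappa)$. Put $s_{ij}=1\{\alpha_i+\gamma_j>0\}$. The state $(s_{ij},s_{ji})$ has probability at least $c$. Its two neighbors have probability at least $c\kappa$, and the opposite state has probability at least $c\kappa^2$.

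The increments of $f_{ij}^u$ from $(s_{ij},s_{ji})$ to its neighbors are $\pm y_{ij}$ and $\pm y_{ji}$, where $y_{ij}=B_{ij}(u)+s_{ji}C_{ij}(u)$. Moreover, $C_{ij}(u)$ is a signed sum of the increments to the three other states. The identity $\operatorname{Var}f=\frac12\sum_{s,s'}\pi_s\pi_{s'}(f(s)-f(s'))^2$ therefore gives
$$
\|u\|_\psi^2\ge c\kappa\sum_{i\ne j}y_{ij}^2+c\kappa^2\sum_{i\ne j}C_{ij}(u)^2 .
$$
Thus $\sum B_{ij}(u)^2+\sum C_{ij}(u)^2\le C\kappa^{-2}\|u\|_\psi^2$. By the rank condition, the slope and reciprocity coordinates of $u$ are $O(\sigma^2\|u\|_\psi)$.

For all $i,j\le n$, let $b_{ij}$ be the sum of the intercept, $\alpha_i$, and $\gamma_j$ coordinates of $u$. We have shown that $b_{ij}=y_{ij}+O(\sigma^2\|u\|_\psi)$ for $i\ne j$. Average the identity $b_{ij}=b_{il}+b_{kj}-b_{kl}$ over distinct $k,l\notin\{i,j\}$. By Cauchy–Schwarz,
$$
|b_{ij}|\le Cn^{-1/2}\Big(\sum_{k\ne l}y_{kl}^2\Big)^{1/2}+C\sigma^2\|u\|_\psi\le C\sigma\|u\|_\psi ,
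$$
including when $i=j$. The remaining coordinates of $u$ are $b_{nn}$, $b_{in}-b_{nn}$, and $b_{nj}-b_{nn}$. ∎

The *order* of a diagram is the sum over its vertices of their size minus two. A connected diagram of rank $l$ with $q$ legs has order $2l+q-2$. The next lemma is the main estimate.

**Lemma A.1.** *In the setting of Lemma 4.1, fix a connected diagram $\Gamma$ of rank $l$ whose legs carry vectors $h_1,\dots,h_q$ and $u_1,\dots,u_s$. Suppose $\Gamma$ is* anchored*, meaning that after any one edge is deleted, every vertex is still connected to a leg carrying some $h_k$. If $q\ge2$, then uniformly on $\Psi(t)$,*
$$
\operatorname{val}\Gamma=\tilde O\Big(\sigma^{2l+q-2}\prod_k\|h_k\|_\psi\prod_k\|u_k\|_\infty\Big).
$$
*If $q=1$ and $s=0$, then $\operatorname{val}\Gamma=\tilde O(\sqrt n\,\sigma^{2l-1}\|h_1\|_\psi)$. Both bounds persist if each edge is contracted with its own matrix $\Sigma$ satisfying $0\le\Sigma\le CJ^{-1}$.*

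**Proof.** Choose a spanning tree rooted at the vertex carrying $h_1$. Cut each of the other $l$ edges into two legs. Place the same vector $\zeta\sim\mathcal N(0,J^{-1})$ on both, independently across edges. Then $\operatorname{val}\Gamma$ is the expected value of the resulting tree.

Give weight $\sigma$ to each Gaussian leg, weight $\sigma\|h_k\|_\psi$ to $h_k$ for $k\ge2$, and weight $\|u_k\|_\infty$ to $u_k$. We may assume all weights are nonzero. By Lemma 4.1, the sup norm of each of these vectors is $\tilde O$ of its weight.

For a vertex $v$, contract the subtree rooted at $v$, leaving open the half-edge toward its parent, or toward $h_1$ at the root. Multiply by $J^{-1}$ and call the resulting vector $y_v$. Let $W_v$ be the product of the weights in this subtree.

If $z$ is the vector on any leg of the subtree, then $y_v=Mz$, where $M$ is the product of the linear maps along the path from that leg to $v$. By (A.1), the operator norm $\|M\|$ for $\|\cdot\|_\psi$ is at most a constant times the product of the sup norms of the vectors entering the path from the side.

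We claim that $\|y_v\|_\infty=\tilde O(W_v)$ for every nonroot vertex. If this holds for all descendants of $v$, then
$$
\|M\|=\tilde O\big(W_v/\text{weight}(z)\big).
$$
Apply anchoring to the edge above $v$. It shows that $z$ can be chosen in one of two ways.

- If $z=h_k$, Lemma 4.1 gives $\|Mz\|_\infty\le C\sigma\|M\|\|h_k\|_\psi$.
- If $z$ is a Gaussian leg whose twin lies outside the subtree, then $z$ is independent of $M$. Given $M$, each coordinate of $Mz$ is centered Gaussian with standard deviation at most $C\sigma\|M\|$.

In both cases the claim follows by induction.

At the root, the value of the tree is at most $\|h_1\|_\psi\|M\|\|z\|_\psi$ in absolute value. If $q\ge2$, take $z=h_2$. If $q=1$ and $s=0$, then $l\ge1$, and we take a Gaussian leg, for which $\|z\|_\psi=\tilde O(\sqrt n)$. Taking expectations gives the two bounds. Replacing $J^{-1}$ by $\Sigma$ on an edge changes only constants. ∎

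**Proof of Lemma 4.2.** *Part (i).* For $q\ge1$ and $2l+q\ge3$, we claim that
$$
\partial^q\eta_l=\sum_{\substack{\Gamma\text{ bridgeless of rank }l\\ \text{with }q\text{ labelled legs}}}\frac{(-1)^{e(\Gamma)+1}}{|\operatorname{Aut}\Gamma|}\operatorname{val}\Gamma .\tag{A.3}
$$
For $l=0$ this says $\partial^q\ell=-K_q$. For $l=q=1$ it says $\partial\eta_1[h]=\frac12\operatorname{tr}(J^{-1}K_3[h,\cdot,\cdot])$. The other cases follow by repeated differentiation of this formula and of (3.1), as follows.

Differentiating $K_m$ adds a leg at a vertex. Differentiating $J^{-1}$ subdivides an edge by a new vertex carrying the leg, and changes the sign. Every diagram required at the next step arises in this way: delete its last leg, and suppress the vertex if only two half-edges remain. The automorphism group of the new diagram is the stabilizer of the chosen vertex or edge, so the orbit–stabilizer formula gives the coefficient in (A.3).

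Bridgeless diagrams are anchored, and Lemma A.1 proves (i). The remaining case $l=0$, $q=2$ is Cauchy–Schwarz.

*Part (ii).* Let dots denote derivatives in direction $h$, and put $s_i^2=\sum_{j\ne i}\operatorname{Var}f_{ij}^h$. The cumulant inequality and $D_i\ge c\sigma^{-2}I$ give, for $v\in\mathbb R^2$,
$$
|v'\ddot D_iv|\le Cs_i^2|v|^2\le C\sigma^2s_i^2\,v'D_iv,\qquad
|v'\dot D_iv|\le Cs_i|v|(v'D_iv)^{1/2}\le C\sigma s_i\,v'D_iv .
$$
The first bound in (ii) follows from $\sum_is_i^2\le2\|h\|_\psi^2$ and
$$
2\partial^2\eta[h,h]=\sum_{i<n}\operatorname{tr}\big\{D_i^{-1}\ddot D_i-(D_i^{-1}\dot D_i)^2\big\}.
$$

For each $i<n$, choose two directions supported on $(\alpha_i,\gamma_i)$ that are orthonormal for $D_i$. Call these $2n-2$ directions $v_a$, and define the matrices
$$
I+H=(K_2[v_a,v_b]),\qquad N=(K_3[h,v_a,v_b]).
$$
The diagonal blocks of $H$ vanish, and $2\partial\eta[h]=\operatorname{tr}N$.

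The quantity $2\partial\eta_1[h]$ is the trace of $K_3[h,\cdot,\cdot]$ in a $J$-orthonormal basis. The span of the $v_a$ contributes $\operatorname{tr}\{(I+H)^{-1}N\}$. Its orthogonal complement has fixed dimension and contributes $O(\|h\|_\infty)$ by (A.1). Hence
$$
2\partial(\eta_1-\eta)[h]=-\operatorname{tr}(HN)+\operatorname{tr}\{H^2(I+H)^{-1}N\}+O(\|h\|_\infty).
$$
By (A.1), $\pm N\le C\|h\|_\infty(I+H)$, so the second trace is $O(\|h\|_\infty\operatorname{tr}H^2)$.

Put $r_{ij}=\operatorname{tr}(D_i^{-1}V_{ij})$. Only the dyad $\{i,j\}$ contributes to the off-diagonal $(i,j)$ blocks of $H$ and $N$. Their squared Frobenius norms are therefore at most $r_{ij}r_{ji}$ and $C\|h\|_\infty^2r_{ij}r_{ji}$. Thus
$$
|\partial(\eta_1-\eta)[h]|\le C\|h\|_\infty\Big(1+\sum_{i,j<n,\ i\ne j}r_{ij}r_{ji}\Big).
$$

Group the agents by $(\lfloor\alpha_j\rfloor,\lfloor\gamma_j\rfloor)$, and let $n_j$ be the size of the group containing $j$. There are $O(\ln^2n)$ groups. If $j,k\ne i$ lie in one group, the laws of $(g_{ij},g_{ji})$ and $(g_{ik},g_{ki})$ agree up to constant factors, so $V_{ij}\le CV_{ik}$. Since $\sum_{k\ne i}r_{ik}=2$, we obtain $r_{ij}\le C/n_j$. The last displayed sum is thus at most $C(\sum_j1/n_j)^2=O(\ln^4n)$. Lemma 4.1 completes the proof. ∎

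From now on, $\|\lambda_0\|_\infty\le\tau\ln n$ with $0<\tau<1/2$, and $\sigma=n^{\tau-1/2}$. We use the fixed inner product $\langle u,v\rangle=u'J(\psi_0)v$ to identify linear forms with vectors and to define the gradient $\nabla$. The vector $\xi=\nabla\ell(\psi_0)$ has mean zero, identity covariance, and higher cumulants $K_m$. Tensors without an argument are evaluated at $\psi_0$.

The next lemma explains the coefficients in (3.1). It concerns formal power series in a variable $\varepsilon$ whose coefficients are polynomials in $x\in\mathbb R^p$, so no convergence is involved. Define
$$
F(u)=\sum_{l,m\ge0,\ 2l+m\ge2}\frac{\varepsilon^{2l+m-1}}{m!}\,\partial^{m+1}\eta_l[u,\dots,u,\cdot\,].
$$
Let $\mathbb E_\varepsilon$ act on polynomials in $x$ by the moment–cumulant formula, with mean zero, identity covariance, and cumulants $\varepsilon^{m-2}K_m$ for $m\ge3$. At $\varepsilon=1$, this is expectation under the law of $\xi$.

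**Lemma A.2.** *The formal solution of $\delta=x+F(\delta)$ satisfies $\mathbb E_\varepsilon\delta=0$.*

**Proof.** The solution is unique because every term of $F$ contains a positive power of $\varepsilon$. Work in orthonormal coordinates. Let $\zeta$ be standard Gaussian with density $\varphi$, and set
$$
S(x)=\sum_{m\ge3}\frac{\varepsilon^{m-2}}{m!}K_m[x,\dots,x],\qquad P(x)=\mathbb E_\zeta\exp S(x+\mathrm i\zeta).
$$
For a polynomial $g$,
$$
\int e^{\langle t,x\rangle}\,\mathbb E_\zeta g(x+\mathrm i\zeta)\,\varphi(x)\,dx=e^{\|t\|^2/2}g(t).
$$
This follows by shifting $x$, since nonconstant monomials in $x+\mathrm i\zeta$ have mean zero for independent standard Gaussian $x$ and $\zeta$. Thus $P\varphi$ has formal moment generating function $\exp\{\|t\|^2/2+S(t)\}$, and $\mathbb E_\varepsilon g=\int gP\varphi$.

Define $\delta=x-\nabla\ln P$. Gaussian integration by parts gives
$$
\mathbb E_\varepsilon\delta=\int(xP-\nabla P)\varphi=0 .
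$$

It remains to check that $\delta=x+F(\delta)$. Wick's formula expands $P$ over all diagrams, with $x$ on each leg and a factor $\mathrm i^2=-1$ on each edge. By the exponential formula, its logarithm retains the connected ones:
$$
\ln P=\sum_{\Gamma\text{ connected}}\frac{(-1)^{e(\Gamma)}\varepsilon^{\operatorname{ord}\Gamma}}{|\operatorname{Aut}\Gamma|}\operatorname{val}\Gamma[x,\dots,x].
$$
This is the standard Feynman expansion (Etingof, 2024, Chapter 3). Hence $-\nabla\ln P$ is the corresponding sum over connected diagrams with one marked open leg, with sign $(-1)^{e(\Gamma)+1}$.

In such a diagram, cut all bridges and consider the piece $\Gamma_0$ containing the marked leg. It is bridgeless. Each of its $m$ other legs either carries $x$ or was joined to the marked leg of another connected diagram $\Gamma_k$. Each join adds one edge, so the signs $(-1)^{e+1}$ multiply, while the orders add.

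After the $m$ legs are labelled, at the cost of a factor $1/m!$, the attachments are chosen independently and the automorphism factors multiply. The possible attachments at each leg sum to $x-\nabla\ln P=\delta$. Summing over $\Gamma_0$ by (A.3) gives $-\nabla\ln P=F(\delta)$. ∎

We next turn this formal identity into an approximate solution of the first-order condition.

**Lemma A.3.** *For every fixed $L\ge1$, there is a random vector $U_L$ such that*
$$
\|U_L\|_\infty=\tilde O(\sigma),\qquad\|U_L\|=\tilde O(\sqrt n),\qquad\langle h,U_L-\xi\rangle=\tilde O(\sigma\|h\|)
$$
*for every deterministic $h$, and*
$$
\|\nabla Q_L(\psi_0+U_L)\|=\tilde O_P\big(\sigma+\sqrt n\,\sigma^{2L+1}\big).
$$

**Proof.** The proof has four steps.

*Step 1. A centered expansion.* Define trees recursively. The leaf $\bullet$ has order zero. If $T_1,\dots,T_m$ are trees, $l,m\ge0$, and $2l+m\ge2$, then the ordered list $T=(l;T_1,\dots,T_m)$ is a tree of order $2l+m-1+\sum_k\operatorname{ord}T_k$. There are finitely many trees of each order. Put
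$$
u_\bullet=x,\qquad w_T=\frac1{m!}\partial^{m+1}\eta_l[u_{T_1},\dots,u_{T_m},\cdot\,],\qquad u_T=w_T-\mathbb E_\varepsilon w_T .
$$
The series $\sum_T\varepsilon^{\operatorname{ord}T}u_T$ is the unique solution of $\delta=x+(1-\mathbb E_\varepsilon)F(\delta)$. The series in Lemma A.2 satisfies $\mathbb E_\varepsilon F(\delta)=0$, so it solves the same equation. The two coincide, and
$$
\sum_{T\ne\bullet}\varepsilon^{\operatorname{ord}T}\,\mathbb E_\varepsilon w_T=0.\tag{A.4}
$$

*Step 2. Only anchored diagrams survive centering.* Fix $T\ne\bullet$, and consider $\mathbb E_\varepsilon\langle h,w_T\rangle$ or $\mathbb E_\varepsilon\langle h,u_T\rangle^k$. The latter involves $k$ copies of $T$. Expand each derivative by (A.3). Each copy becomes a collection of bridgeless pieces joined by tree edges, with $h$ on its root leg and $x$ on its leaves.

The moment–cumulant formula sums over partitions of all the leaves into blocks of size at least two. A block of size two creates an edge. A block of size $m\ge3$ creates a vertex $K_m$ joined to these leaves, with a factor $\varepsilon^{m-2}$. The order of the resulting diagram is therefore the total order of the trees plus the exponent of $\varepsilon$.

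Say that a partition *isolates* a subtree if no block has leaves both inside and outside it. A subtree without leaves is always isolated. Applying $\mathbb E_\varepsilon$ at any chosen collection of subtrees restricts the sum to partitions that isolate all of them. Expanding the centering operators $1-\mathbb E_\varepsilon$ by inclusion–exclusion thus leaves exactly the partitions that isolate no centered subtree.

For such a partition, every vertex remains connected to a root leg after any one edge is deleted:

- An edge inside a bridgeless piece disconnects nothing.
- Below a deleted tree edge, some leaf shares a block with a leaf outside that subtree. The latter leaf is still connected to its own root.
- If an edge created by a block is deleted, all trees remain intact, and every new vertex keeps an edge to a tree.

All connected components are therefore anchored. In $\mathbb E_\varepsilon\langle h,u_T\rangle^k$, the whole copies are also centered, so each component has at least two root legs.

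*Step 3. Bounds.* Now evaluate at $\varepsilon=1$ and $x=\xi$. By Step 2 and Lemma A.1,
$$
\mathbb E\langle h,u_T\rangle^k=\tilde O\big(\sigma^{k\operatorname{ord}T}\|h\|^k\big)
$$
for every even $k$. For $T=\bullet$, the same bound follows directly from (A.1) and Lemma 4.1. Apply it to an orthonormal basis and to the coordinate functionals, which have norm $O(\sigma)$. This gives
$$
\langle h,u_T\rangle=\tilde O(\sigma^{\operatorname{ord}T}\|h\|),\quad
\|u_T\|=\tilde O(\sqrt n\,\sigma^{\operatorname{ord}T}),\quad
\|u_T\|_\infty=\tilde O(\sigma^{\operatorname{ord}T+1}).\tag{A.5}
$$

The sum in (A.4), restricted to $\operatorname{ord}T\le2L$, is a polynomial in $\varepsilon$. By (A.4), its coefficients of degree at most $2L$ vanish. By Step 2, its coefficient of degree $j$ is a linear combination of anchored one-leg diagrams of order $j$. The number of these diagrams and their coefficients depend only on $L$. Lemma A.1 yields
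$$
\Big\|\sum_{1\le\operatorname{ord}T\le2L}\mathbb Ew_T\Big\|=\tilde O(\sqrt n\,\sigma^{2L+1}).\tag{A.6}
$$

*Step 4. The residual.* Set $U_L=\sum_{\operatorname{ord}T\le2L}u_T$. The first three assertions follow from (A.5). With probability approaching one, the segment from $\psi_0$ to $\psi_0+U_L$ lies in $\Psi(\tau)$, and the norms along it are equivalent by (A.2).

For $0\le l\le L$, expand $\nabla\eta_l(\psi_0+U_L)$ to degree $2L+1-2l$. By Lemma 4.2(i), the remainder has norm
$$
\tilde O_P\big(\sigma^{2l}\cdot\sqrt n\cdot\sigma^{2L+1-2l}\big)=\tilde O_P(\sqrt n\,\sigma^{2L+1}).
$$
For $l=0$, the terms of degree zero and one are $\xi-U_L$. Substituting $U_L=\sum u_T$ into all the other terms produces every $w_T$ with $1\le\operatorname{ord}T\le2L$, and finitely many $w_T$ of higher order.

Each higher-order term has norm $\tilde O(\sqrt n\,\sigma^{\operatorname{ord}T})$. This follows from Lemma 4.2(i) and (A.5), using $\|\cdot\|$ for one child and $\|\cdot\|_\infty$ for the others. Consequently, in norm,
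$$
\sum_{l=0}^L\nabla\eta_l(\psi_0+U_L)=\sum_{1\le\operatorname{ord}T\le2L}(w_T-u_T)+\tilde O_P(\sqrt n\,\sigma^{2L+1}).
$$
Since $w_T-u_T=\mathbb Ew_T$, (A.6) bounds the sum on the right. Replacing $\eta_1$ by $\eta$ adds $\tilde O_P(\sigma)$, by Lemma 4.2(ii). ∎

The last supporting lemma passes from an approximate solution to the estimator.

**Lemma A.4.** *Let $Q$ be $\ell$, $Q_1$, or $Q_L$ with $L\ge2$ and $\tau<\tau_L$. Suppose a random point $\psi^\circ$ satisfies $\|\psi^\circ-\psi_0\|_\infty=\tilde O_P(\sigma)$ and $\|\nabla Q(\psi^\circ)\|=\tilde O_P(r)$, where $\sigma r=O(n^{-c})$ for some $c>0$. With probability approaching one, $Q$ has a unique maximizer $\hat\psi$ on its parameter set, this point is stationary, and*
$$
\|\hat\psi-\psi^\circ\|=\tilde O_P(r),\qquad\|\hat\psi-\psi^\circ-\nabla Q(\psi^\circ)\|=\tilde O_P\big(\sigma r(1+r)\big).
$$

**Proof.** Put $b=\|\nabla Q(\psi^\circ)\|$. On the ball $\|\psi-\psi^\circ\|\le5b$, Lemma 4.1 gives $\|\psi-\psi_0\|_\infty=\tilde O_P(\sigma(1+r))$. By (A.2) and Lemma 4.2, uniformly on the ball and in operator norm,
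$$
\|\nabla^2Q(\psi)+I\|=\tilde O_P(\sigma(1+r))=o_P(1).\tag{A.7}
$$
If $b=0$, then $\psi^\circ$ is stationary. Otherwise, with probability approaching one, $Q(\psi)-Q(\psi^\circ)\le5b^2-25b^2/4<0$ on the boundary of the ball. The ball then contains a stationary point $\hat\psi$. Integrating (A.7) from $\psi^\circ$ to $\hat\psi$ gives the second bound.

For $\ell$ and for $L\ge2$, strict concavity makes $\hat\psi$ the unique maximizer. For $Q_1$, Theorem 1 applies because $D_i(\hat\psi)\ge c\sigma^{-2}I$. ∎

**Proof of Theorem 2.** Apply Lemma A.4 with $\psi^\circ=\psi_0+U_L$ and
$$
r=\sigma+\sqrt n\,\sigma^{2L+1}=n^{\tau-1/2}+n^{(2L+1)\tau-L}.
$$
Both exponents are negative. Part (i) follows from Lemmas A.3 and 4.1.

For part (ii), take $h=J^{-1}\omega/\sqrt{\omega'J^{-1}\omega}$, so that $\|h\|=1$. Then
$$
\langle h,\hat\psi_L-\psi_0\rangle=\langle h,\xi\rangle+\tilde O_P(r),\qquad
\langle h,\xi\rangle=\sum_{i<j}\big(f_{ij}^h-\mathbb Ef_{ij}^h\big).
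$$
The summands are independent, have total variance one, and are bounded by $C\sigma\to0$. Lindeberg's theorem gives the normal limit. By part (i) and (A.2), the ratio of the estimated standard error to the true one tends to one in probability. ∎

**Proof of Corollary 4.1.** The first assertion follows from Theorem 2(ii) and the Cramér–Wold device. For the second, let $m$ be the $\|\cdot\|$-distance from $\hat\psi_L$ to the affine space $\{R\theta=R\theta_0\}$. Applying the same argument to an orthonormal basis of its normal space gives $m^2\xrightarrow{d}\chi_k^2$.

With probability approaching one, the ball $\|\psi-\hat\psi_L\|\le\ln n$ lies in $\Psi(\tau)$ and contains the nearest point of the affine space. As in (A.7), uniformly on this ball, both $Q_L(\hat\psi_L)-Q_L(\psi)$ and $\mathrm{KL}(\hat\psi_L,\psi)$ equal $(\frac12+o_P(1))\|\psi-\hat\psi_L\|^2$.

Outside the ball, $Q_L(\hat\psi_L)-Q_L(\psi)\ge c\ln^2n$. For $L\ge2$ this follows from concavity. For $L=1$ it follows from Theorem 1 and the convexity of KL in its second argument. The likelihood ratio statistic is therefore $(1+o_P(1))m^2$. ∎

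**Proof of Corollary 4.2.** Put $\psi^\circ=\psi_0+U_1$. Lemmas 4.2 and A.3 give
$$
\|\nabla\ell(\psi^\circ)+\nabla\eta(\psi_0)\|=\tilde O_P(\sqrt n\,\sigma^2),\qquad\|\nabla\eta(\psi_0)\|=\tilde O(\sqrt n\,\sigma).
$$
Lemma A.4 with $Q=\ell$ and $r=\sqrt n\,\sigma=n^\tau$ yields
$$
\|\hat\psi_{\mathrm{ML}}-\psi_0+\nabla\eta(\psi_0)-U_1\|=\tilde O_P(n^{3\tau-1/2})=o_P(1).
$$
The conclusion follows as in Theorem 2. ∎

**Proof of Theorem 3.** *Part (i).* Taking the alternating sum over the pairs $(i,j),(i,l),(k,j),(k,l)$ removes any additive array $s_i+t_j$ and turns $\tilde X$ into $(x_i-x_k)(x_j-x_l)$. This equals $\pm9$ on a positive fraction of the quadruples of distinct agents. Squaring and summing over quadruples proves the rank condition. The other conditions are immediate.

Write $\kappa=n^{-2\tau}$ and $r=\sqrt n\,\sigma^3=n^{3\tau-1}\ge1$. Then $\sigma r=n^{4\tau-3/2}$ decays polynomially. Let $v$ be the coordinate vector of the slope. Averages over $i<n$ satisfy
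$$
\operatorname{avg}a_i=\tfrac32,\qquad\operatorname{avg}x_i=\tfrac12,\qquad\operatorname{avg}a_ix_i=0,\qquad\operatorname{avg}a_ix_i^2=3 .
$$

*Step 1. Reduction to $\eta_2$.* Put $\psi^\circ=\psi_0+U_2$. Since $Q_1=Q_2-\eta_2$, Lemmas A.3 and 4.2 give
$$
\|\nabla Q_1(\psi^\circ)+\nabla\eta_2(\psi_0)\|=\tilde O_P(\sigma r),\qquad\|\nabla\eta_2(\psi_0)\|=\tilde O(r).
$$
By Lemma A.4, for every deterministic $h$ with $\|h\|=1$,
$$
\langle h,\hat\psi_1-\psi_0\rangle=\langle h,\xi\rangle-\partial\eta_2[h]+o_P(r).\tag{A.8}
$$

*Step 2. The direction of the $t$-statistic.* For the slope, $h$ is the normalized component of $v$ orthogonal to all directions with zero slope coordinate. Since $\rho_0=0$, all links are independent. For $i,j<n$, the link $g_{ij}$ has variance $\kappa a_ia_j+O(\kappa^2)$, and its covariance with $g_{ij}g_{ji}$ is $O(\kappa^2)$. Thus $\|v\|=(3+o(1))n\sqrt\kappa$.

If $u$ has zero slope coordinate, then $B_{ij}(u)$ is additive in $i$ and $j$. The identity $\sum_{i<n}a_ix_i=0$ gives
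$$
|\langle v,u\rangle|\le C(n^2\kappa^2+n\kappa)\|u\|_\infty\le C(n\kappa)^{3/2}\|u\|\le Cn^{-1/6}\|v\|\|u\|,
$$
where we used $n\kappa\le n^{1/3}$. Hence $h$ is within $O(n^{-1/6})$ of $v/\|v\|$, and
$$
\partial\eta_2[h]=\partial\eta_2[v]/\|v\|+o(r).\tag{A.9}
$$

*Step 3. Evaluation of $\eta_2$.* Work at $\psi_0+sv$, uniformly for $s$ in a small fixed interval $[0,s_0]$. The links are still independent. Let $p_{ij}$ be their probabilities, and let $\mu_i$ be the common variance of the in-degree and out-degree of $i$. For distinct $i,j<n$ and some $c>0$,
$$
p_{ij}=\kappa a_ia_je^{sx_ix_j}(1+O(n^{-c})),\qquad\mu_i=n\kappa a_im_i(s)(1+O(n^{-c})),
$$
where $m_i(s)=\operatorname{avg}_ja_je^{sx_ix_j}$.

Let $\Sigma$ be diagonal, with entries $1/\mu_i$ at $\alpha_i$ and $\gamma_i$ and zeros at $\theta$. The nonzero eigenvalues of $J^{1/2}\Sigma J^{1/2}$ are those of the correlation matrix of the $2n-2$ degrees, whose off-diagonal entries are $O(1/n)$. Hence $I-J^{1/2}\Sigma J^{1/2}$ has bounded Frobenius norm, and $\Sigma\le CJ^{-1}$.

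Replace $J^{-1}$ by $\Sigma$ in (3.2), one edge at a time. Cutting that edge leaves a bridgeless diagram of rank one with two legs. In orthonormal coordinates, Lemma A.1 bounds its operator norm by $\tilde O(\sigma^2)$, and hence its Frobenius norm by $\tilde O(\sqrt n\,\sigma^2)$. By Cauchy–Schwarz, the total replacement error is $\tilde O(n^{-1/2}/\kappa)$.

After the replacement, only cumulants of degrees occur. Two distinct degrees share a link only if they are the out-degree of some $i$ and the in-degree of some $j\ne i$. No link enters three distinct degrees. Also, a fixed-order cumulant of a Bernoulli variable with mean $p_{ij}$ is $p_{ij}(1+O(p_{ij}))$. Up to $O(n^{-c}/\kappa)$, the two contractions in (3.2) are therefore
$$
2\sum_{i<n}\frac1{\mu_i}+2\sum_{i,j<n,\ i\ne j}\frac{p_{ij}}{\mu_i\mu_j}
\qquad\text{and}\qquad2\sum_{i<n}\frac1{\mu_i}.
$$
The mixed terms omitted from the second contraction total $O(n^2\kappa^2/(n\kappa)^3)=O(1)$. Thus $\kappa\eta_2(\psi_0+sv)=\Phi(s)+O(n^{-c})$, where
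$$
\Phi(s)=-\frac1{12}\operatorname{avg}_i\frac1{a_im_i(s)}-\frac14\operatorname{avg}_{i,j}\frac{e^{sx_ix_j}}{m_i(s)m_j(s)}
$$
does not depend on $n$. Since $m_i(0)=3/2$ and $m_i'(0)=0$, we have $\Phi'(0)=-1/36$.

By Lemma 4.2(i), the second derivative of $s\mapsto\kappa\eta_2(\psi_0+sv)$ is $\tilde O(\kappa\sigma^4\|v\|^2)=\tilde O(1)$. A difference quotient with step $n^{-c/2}$ therefore gives $\kappa\,\partial\eta_2[v]\to-1/36$. By (A.9),
$$
-\partial\eta_2[h]=\frac{1+o(1)}{108\,n\kappa^{3/2}}=\Big(\frac1{108}+o(1)\Big)n^{3\tau-1}.
$$
Insert this in (A.8). As in Theorem 2, $\langle h,\xi\rangle$ is asymptotically standard normal. Estimating the standard error contributes a factor $1+o_P(1)$, because $\|\hat\psi_1-\psi_0\|_\infty=\tilde O_P(\sigma r)$.

*Part (ii).* Let $\psi_a$ and $\psi_b$ differ only in $\rho$. Along the segment joining them, a dyad is mutual with probability $O(n^{-2})$ if it excludes agent $n$, and $O(n^{-1})$ otherwise. The expected number of mutual dyads is bounded, so the $\rho$-block of $J$ is bounded. Taylor's formula gives $\mathrm{KL}(\psi_a,\psi_b)\le C$.

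By the inequality of Bretagnolle and Huber (1979), the two error probabilities of any test between these laws sum to at least $\frac12e^{-\mathrm{KL}}\ge\frac12e^{-C}$. An estimator consistent at both values would give a test whose errors both vanish, a contradiction. ∎
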